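# Blackwell approachability with partial monitoring and infinitely many outcomes: optimal convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Perchet proved that, in a finite game with partial monitoring, an approachable polytope can be approached at rate $T^{-1/2}$ with outcome-dependent signals and $T^{-1/3}$ with general signals. We show that both rates fail when Nature may have an infinite compact action set, even though the decision maker's actions and the signals remain finite, and payoffs and signal laws are continuous. For convex targets, the best exponents valid for all such games are $1/3$ and $1/4$. They are achieved up to a logarithmic factor, and every larger exponent is ruled out by a semialgebraic example whose dimension depends on that exponent. For polytope targets, the rates $(\log^2T/T)^{1/2}$ and $(\log^2T/T)^{1/3}$ are achievable, and examples with countably many outcomes match them along an infinite sequence of horizons.

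## 1. Introduction

In Blackwell's approachability problem [Bla56], a decision maker plays repeatedly against Nature and tries to bring an average of vector payoffs close to a target set. With full information, every approachable convex set can be approached at rate $T^{-1/2}$. This holds whatever the shapes of the target and of Nature's action set, and many applications to online learning involve curved sets.

Under partial monitoring, the decision maker only sees random signals. The optimal rates were found by Kwon and Perchet [KP17] under two polyhedral assumptions: the target is a polytope, and Nature has finitely many actions. We ask how far their theorems extend beyond these assumptions.

**1.1. Previous work.** Perchet [Per11a] characterized the approachable convex sets of finite games with partial monitoring. His strategy has a rate whose exponent deteriorates with the size of the game. For polytopes, Mannor, Perchet and Stoltz [MPS14] obtained $T^{-1/5}$. This was improved in [KP17] to $T^{-1/3}$, which matches the lower bound of [CBLS06], and to $T^{-1/2}$ for outcome-dependent signals. The last two papers rely on the piecewise affinity of the inverse of the flag map, a consequence of finiteness.

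Infinite sets of outcomes have been considered in regret minimization. In [Per11b, Section 3.2], the rate $T^{-1/3}$ is extended to them, provided that the feasible pairs of payoffs and flags form a polytope. Lattimore [Lat22] showed that infinite games can have any regret exponent in $[1/2,1]$, in a model where the set of signals need not be finite. We keep it finite, so that the unknown to be estimated is a finite-dimensional mean, as in [KP17].

**1.2. Main contributions.** Let the decision maker's actions and the signals be finite, and let payoffs and signal laws be continuous in Nature's action. The worst-case rates are as follows.

| Nature's actions | Target | Outcome-dependent signals | General signals |
|---|---|---|---|
| finite [KP17] | polytope | $T^{-1/2}$ | $T^{-1/3}$ |
| compact | polytope | $(\log^2T/T)^{1/2}$ | $(\log^2T/T)^{1/3}$ |
| compact | closed convex | exponent $1/3$ | exponent $1/4$ |

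Our main result is the lower bound in the last row. For every $\alpha>0$, we construct games with approachable convex targets in which no strategy beats $T^{-1/3-\alpha}$ and $T^{-1/4-\alpha}$, respectively. We also give strategies with rates $(\log T/T)^{1/3}$ and $(\log T/T)^{1/4}$. In the second row, the upper and lower bounds agree up to constants, the lower bounds holding for infinitely many $T$. To our knowledge, the best published lower bounds for both rows were those of the first row.

**1.3. Outline.** Sections 2 and 3 set up the model and the approachability condition. Section 4 builds the main example and Section 5 proves the lower bound. Section 6 gives the matching strategy. Section 7 treats polytopes, and Section 8 discusses the scope of the results. Two proofs are deferred to Appendix A.

**1.4. Notation.** Maps are written in bold. Superscripts on vectors are components, and superscripts on scalars are powers. We write $\langle\cdot|\cdot\rangle$, $\|\cdot\|$ and $\mathbf d$ for the Euclidean scalar product, norm and distance, and $e_l$ for basis vectors. A polytope is a finite intersection of closed half-spaces. Constants in $O(\cdot)$ depend only on the game and the target.

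## 2. The game

**2.1. Ingredients.** The decision maker has a finite action set $\mathcal I$, and the set $\mathcal S$ of signals is finite. Nature's action set $\mathcal J$ is a compact metric space. The payoff function $\mathbf g:\mathcal I\times\mathcal J\to\mathbb R^d$ and the signal function $\mathbf s:\mathcal I\times\mathcal J\to\Delta(\mathcal S)$ are continuous and known. Functions of pure actions are extended to mixed actions by taking expectations.

Signals are *outcome-dependent* if $\mathbf s(i,j)$ does not depend on $i$. We treat the two cases together by setting
$$\kappa=0\ \text{ for outcome-dependent signals},\qquad \kappa=1\ \text{ for general signals}.$$

**2.2. The play.** At stage $t$, the players simultaneously choose $i_t\in\mathcal I$ and $j_t\in\mathcal J$, possibly at random. The decision maker then observes only a signal $s_t\sim\mathbf s(i_t,j_t)$. Nature observes past actions and signals. Let $\bar g_T=\frac1T\sum_{t\le T}\mathbf g(i_t,j_t)$.

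**2.3. Flags.** The flag of $y\in\Delta(\mathcal J)$ is $\mathbf f(y)=(\mathbf s(i,y))_{i\in\mathcal I}$. The set $\mathcal F$ of flags is a convex compact subset of $\mathbb R^{\mathcal S\times\mathcal I}$.

**2.4. Free and costly observations.** The signals of our examples are specified by a continuous map $\mathbf b:\mathcal J\to[-1,1]^q$. An *observation* of $j$ is a random pair $(l,\pm)$, with $1\le l\le q$, drawn with probability $(2\pm\mathbf b^l(j))/(4q)$. These probabilities are at least $1/(4q)$. Hence the laws $P,P'$ of observations of $j,j'$ satisfy
$$\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le\tfrac12\|\mathbf b(j)-\mathbf b(j')\|_\infty^2.\tag{1}$$

Given payoffs $\mathbf g$ and a target $\mathcal C$, we define two games.

- In the *free version* ($\kappa=0$), the signal is always an observation of $j_t$.
- In the *costly version* ($\kappa=1$), the decision maker also chooses $o_t\in\{0,1\}$. The signal is an observation if $o_t=1$ and is blank otherwise. The payoff is $(\mathbf g(i_t,j_t),o_t)$ and the target is $\mathcal C\times\mathbb R_-$.

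In both versions, the flag of $y$ determines $\mathbb E_y[\mathbf b]$.

## 3. Approachability

**Definition 3.1.** Let $\mathcal C$ be a nonempty closed convex set. The *error* of a strategy $\sigma$ of the decision maker is $R_T(\sigma)=\sup\mathbb E[\mathbf d(\bar g_T,\mathcal C)]$, where the supremum is over Nature's strategies. The set $\mathcal C$ is *approachable* if $R_T(\sigma)\to0$ for some $\sigma$.

In the games of Section 2.4, the number $O$ of observations made up to stage $T$ satisfies, against any strategy of Nature,
$$\mathbb E[O]\le T\,R_T(\sigma)^\kappa.\tag{2}$$

The characterization of [Per11a] remains valid.

**Proposition 3.2.** *The set $\mathcal C$ is approachable if and only if*
$$\forall f\in\mathcal F,\ \exists x\in\Delta(\mathcal I),\ \forall y\in\mathbf f^{-1}(f),\qquad \mathbf g(x,y)\in\mathcal C.\tag{A}$$

*Proof.* For necessity we follow [Per11a]. Fix $f$ and an approaching strategy $\sigma$. If Nature plays i.i.d. according to $y\in\mathbf f^{-1}(f)$, the expected empirical distribution $\bar x_T$ of the decision maker's actions does not depend on $y$. Jensen's inequality gives $\mathbf d(\mathbf g(\bar x_T,y),\mathcal C)\le R_T(\sigma)$, so any limit point of $(\bar x_T)$ is suitable. Sufficiency follows from Theorem 6.1, whose proof uses only (A). □

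If (A) holds in the free version of a game, it also holds in the costly version, by choosing $o=0$.

Our strategies use the following robust form of (A). It comes from the usual device of mixing with an interior point.

**Lemma 3.3.** *Assume (A). There is $L\ge1$ such that, for all $\phi\in\mathcal F$ and $\eta\ge0$, some $\mathbf x(\phi,\eta)\in\Delta(\mathcal I)$ satisfies*
$$\|\mathbf f(y)-\phi\|\le\eta\quad\Longrightarrow\quad\mathbf d\big(\mathbf g(\mathbf x(\phi,\eta),y),\mathcal C\big)\le L\eta.$$

*Proof.* The case $\eta=0$ is (A), so let $\eta>0$. Choose $f_0\in\mathcal F$ and $\rho>0$ such that $\mathcal F$ contains the closed ball of center $f_0$ and radius $\rho$ in its affine hull. Let $x$ be given by (A) for the flag $\phi'=(\rho\phi+\eta f_0)/(\rho+\eta)$.

If $\|\mathbf f(y)-\phi\|\le\eta$, some $y''$ has flag $f_0+\rho(\phi-\mathbf f(y))/\eta$. Then $y'=(\rho y+\eta y'')/(\rho+\eta)$ has flag $\phi'$, so $\mathbf g(x,y')\in\mathcal C$. Moreover, $\|\mathbf g(x,y)-\mathbf g(x,y')\|\le2\eta\max\|\mathbf g\|/\rho$. □

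## 4. Construction of the example

In the example, the decision maker must follow a moving point along a long chain without passing a hidden stopping place. Lagging has a small cost at every stage. Passing the stopping place has a larger cost, but only for a short time. The curvature of the target makes it useless for Nature to move the stopping place during the play.

**4.1. Long ordered chains.** Fix $D\ge2$, and let $A$ be the $D\times D$ matrix with entries $A_{ll'}=\operatorname{sign}(l'-l)$. Let
$$\mathcal P=\{(u,w)\in\mathbb R^D\times\mathbb R:\ \|u\|_1\le1,\ |w|\le1\}.$$
For $\theta=(u,w)$ and $\theta'=(u',w')$ in $\mathcal P$, set
$$\mathbf k(\theta,\theta')=w'-w+\langle u|Au'\rangle.$$
This measures how far $\theta'$ is ahead of $\theta$. The map $\mathbf k$ is antisymmetric and bounded by $3$ in absolute value. In each variable it is affine and $\sqrt{D+1}$-Lipschitz.

**Lemma 4.1.** *For every $n\ge1$, there are points $\theta_1,\dots,\theta_{D^n}\in\mathcal P$, with last coordinates in $[-\frac12,\frac12]$, such that $\mathbf k(\theta_k,\theta_l)\ge256^{-n}$ whenever $k<l$.*

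When $D$ is large, the length of the chain is therefore a large power of the inverse margin. The quantity $\mathbf k(\theta,\theta')$ is the vertical coordinate of $\theta^{-1}\theta'$ for a Heisenberg group law, and the lemma is akin to the existence of irregular vertical curves in the Heisenberg group [AY24]. A direct proof is in Appendix A.

**4.2. Actions, signals and payoffs.** The decision maker chooses a vertex $(\xi,z)$ of $\mathcal P\times[0,3]$. Payoffs will be affine in $(\xi,z)$, so we identify a mixed action with its mean. Nature chooses from
$$\mathcal J=\{(\mu,\theta,v,h)\in[0,1]\times\mathcal P\times\mathcal P\times\{0,1\}:\ \mathbf k(\theta,v)\le0\}.$$
Here $v$ is the moving point and $\theta$ is the stopping place. The number $\mu$ sets the strength of the signal, and $h$ says whether passing $\theta$ is penalized. Observations are generated by
$$\mathbf b(\mu,\theta,v,h)=(\mu,\mu^2,\mu^3,\mu^4,\mu^3v).$$
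Define the *cost* and the *risk* by
$$c=\mu^3\big(z-\mathbf k(v,\xi)\big),\qquad r=h\big(\mathbf k(\theta,\xi)-z\big).$$
The payoff is $\mathbf g=(c,\,r,\,h,\,\mu,\,\mu^2,\,\mu^4,\,\theta,\,\|\theta\|^2)\in\mathbb R^{D+8}$.

**4.3. The target set.** Let $\mathcal C$ be the set of vectors $(\bar c,\bar r,\bar h,m_1,m_2,m_4,\vartheta,\vartheta_2)$ such that
$$\bar c\le9\,(m_2-m_1^2+m_4),\tag{3}$$
$$\lambda\bar r\le(D+1)\lambda^2\bar h+\vartheta_2-\|\vartheta\|^2\qquad\text{for all }\lambda\in[0,1].\tag{4}$$
It is closed and convex, and it is semialgebraic by quantifier elimination.

**Proposition 4.2.** *The set $\mathcal C$ satisfies (A).*

*Proof.* Fix a flag, and take expectations under any $y$ with that flag. The flag determines
$$a=\mathbb E[\mu^3],\qquad V=\operatorname{Var}(\mu)+\mathbb E[\mu^4],\qquad \mathbb E[\mu^3v].$$
If $a=0$, take $z=3$ and any $\xi$. Then $c=0$ and $r\le0$ almost surely, so (3) and (4) hold. Otherwise, take
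$$\xi=\mathbb E[\mu^3v]/a\in\mathcal P,\qquad z=\min\{3,\,9V/a\}.$$
Then $\mathbb E[c]=az-a\,\mathbf k(\xi,\xi)=az\le9V$, which is (3). If $z=3$, then $r\le0$ and (4) holds. Assume from now on that $z=9V/a$.

With $\mu'$ an independent copy of $\mu$,
$$\mathbb E|\mu^3-a|\le3\,\mathbb E\big[|\mu-\mu'|\max(\mu,\mu')^2\big]\le\tfrac32\,\mathbb E\big[(\mu-\mu')^2+\mu^4+\mu'^4\big]=3V.$$
Let $\bar\theta=\mathbb E[\theta]$ and $\nu=(\mathbb E\|\theta-\bar\theta\|^2)^{1/2}$. Since $\mathbf k(\theta,v)\le0$ on $\mathcal J$,
$$\mathbf k(\bar\theta,\xi)=\mathbb E\Big[\frac{\mu^3}{a}\,\mathbf k(\bar\theta,v)\Big]\le\mathbb E[\mathbf k(\bar\theta,v)]+\frac3a\,\mathbb E|\mu^3-a|\le\sqrt{D+1}\,\nu+z.$$
Using $h^2=h$, we obtain
$$\lambda r\le\lambda h\sqrt{D+1}\,\big(\|\theta-\bar\theta\|+\nu\big)\le(D+1)\lambda^2h+\tfrac12\|\theta-\bar\theta\|^2+\tfrac12\nu^2.$$
Taking expectations gives (4). □

## 5. Main result

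**Theorem 5.1.** *Let $\kappa\in\{0,1\}$ and $\alpha>0$. There are a game as in Section 2, an approachable closed convex semialgebraic target, and constants $c_0>0$ and $T_0$, such that for all $T\ge T_0$ and all strategies $\sigma$,*
$$R_T(\sigma)\ge c_0\,T^{-\frac1{3+\kappa}-\alpha}.$$
*The set $\mathcal J$ is semialgebraic, payoffs and signal probabilities are polynomial in Nature's action, and signals are outcome-dependent if $\kappa=0$. The bound holds even if Nature is restricted to deterministic sequences fixed in advance.*

We use the free or costly version of the game of Section 4, with $D=256^m$ for an integer $m\ge\max\{4,1/\alpha\}$. Fix a large $T$ and a strategy $\sigma$, and write $R=R_T(\sigma)$. Let $n$ be the smallest positive integer such that $N:=D^n-1$ satisfies
$$N^{3+\kappa}\ge1024\,T.\tag{5}$$
Then $N=O(T^{1/(3+\kappa)})$. Put $\delta=256^{-n}=(N+1)^{-1/m}$. Take $\theta_1,\dots,\theta_{N+1}$ from Lemma 4.1, and let $v_k=\theta_k+(0,\delta)\in\mathcal P$.

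Split $\{1,\dots,T\}$ into $N$ consecutive nonempty *phases*, where phase $k$ contains a proportion $p_k\le2/N$ of the stages. We consider $N+1$ sequences for Nature, all with $\mu=N^{-1/3}$ throughout.

- In *sequence $0$*, $\theta=\theta_{N+1}$ and $h=0$ throughout, and $v=v_l$ in phase $l$.
- In *sequence $k$*, for $1\le k\le N$, $\theta=\theta_k$ throughout, and $h=1$ exactly in phase $k$. Moreover, $v=v_l$ in each phase $l<k$, and $v=\theta_k$ from phase $k$ on.

These actions belong to $\mathcal J$, because $\mathbf k(\theta_k,\theta_k)=0$ and $\mathbf k(\theta_k,v_l)=\delta-\mathbf k(\theta_l,\theta_k)\le0$ for $l<k$. Let $\mathbb E_k$ denote expectation against sequence $k$. Let $Z_k\in[-6,3]$ be the average of $\mathbf k(\theta_k,\xi_t)-z_t$ over phase $k$.

The proof shows that a small error forces three incompatible properties. On average over $k$:

- $\mathbb E_0[Z_k]$ is at least about $\delta$ (Lemma 5.2);
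- $\mathbb E_k[Z_k]$ is at most about $\delta/4$ (Lemma 5.3);
- these two expectations are close (Lemma 5.4).

By (3) and (4), for all $\mu,\lambda\in[0,1]$ and $\theta\in\mathcal P$, the following affine functions of the payoff vector are nonpositive on $\mathcal C$:
$$\bar c-9(m_2-2\mu m_1+\mu^2+m_4),\qquad \lambda\bar r-(D+1)\lambda^2\bar h-\big(\vartheta_2-2\langle\theta|\vartheta\rangle+\|\theta\|^2\big).\tag{6}$$
They have a common Lipschitz constant $K\ge1$ that depends only on $D$. Their expected values at the average payoff are therefore at most $KR$.

**5.1. The decision maker must keep up in sequence 0.**

**Lemma 5.2.** $\displaystyle\sum_{k=1}^Np_k\,\mathbb E_0[Z_k]\ge\delta-9N^{-1/3}-KNR.$

*Proof.* Since $\mathbf k(v_k,\xi)=\mathbf k(\theta_k,\xi)-\delta$, the average cost in sequence $0$ is $\bar c=\frac1N\sum_kp_k(\delta-Z_k)$. As $\mu$ is constant, the first function in (6) takes the value $\bar c-9N^{-4/3}$. Its expectation is at most $KR$. □

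**5.2. The decision maker must stop in sequence $k$.**

**Lemma 5.3.** $\displaystyle\sum_{k=1}^Np_k\,\mathbb E_k[Z_k]\le\frac\delta4+\frac{4(D+1)KNR}{\delta}.$

*Proof.* In sequence $k$, we have $\bar r=p_kZ_k$ and $\bar h=p_k$, and $\theta$ is constant. The second function in (6), with $\theta=\theta_k$, gives
$$p_k\,\mathbb E_k[Z_k]\le(D+1)\lambda p_k+KR/\lambda.$$
Take $\lambda=\delta/(4D+4)$ and sum over $k$. □

**5.3. The sequences are hard to tell apart.**

**Lemma 5.4.** $\displaystyle\sum_{k=1}^Np_k\big(\mathbb E_0[Z_k]-\mathbb E_k[Z_k]\big)\le8\delta\sqrt{TR^\kappa/N^3}.$

*Proof.* Let $O_k$ be the number of observations in phase $k$. Sequences $0$ and $k$ have the same values of $\mathbf b$ before phase $k$. During that phase, these values differ by $\delta/N$ in supremum norm.

Consider the two laws of the decision maker's history up to the end of phase $k$. By (1) and the chain rule, their relative entropy is at most $\frac12(\delta/N)^2\,\mathbb E_0[O_k]$. The variable $Z_k$ is a function of this history, with values in an interval of length $9$. Pinsker's inequality yields
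$$\mathbb E_0[Z_k]-\mathbb E_k[Z_k]\le\frac{9\delta}{2N}\sqrt{\mathbb E_0[O_k]}.$$
By Jensen's inequality, the bound $p_k\le2/N$ and (2), we have $\sum_kp_k\sqrt{\mathbb E_0[O_k]}\le\sqrt{2TR^\kappa/N}$. □

**5.4. Final bound.** The three lemmas give
$$\frac{3\delta}4\le9N^{-1/3}+\frac{(4D+5)KNR}{\delta}+8\delta\sqrt{\frac{TR^\kappa}{N^3}}.$$
Since $m\ge4$, the first term on the right is at most $\delta/4$ for large $T$. If $R\le1/N$, the last term is at most $\delta/4$ by (5), and so
$$R\ge\frac{\delta^2}{4(4D+5)KN}.$$
This inequality also holds if $R>1/N$. Its right-hand side is of order $N^{-1-2/m}$, hence at least a constant times $T^{-(1+2/m)/(3+\kappa)}$. As $m\ge1/\alpha$, Theorem 5.1 follows. □

## 6. A matching strategy

**Theorem 6.1.** *In any game as in Section 2, if a closed convex set satisfies (A), then some strategy $\sigma$ guarantees, for $T\ge2$,*
$$R_T(\sigma)=O\Big((\log T/T)^{\frac1{3+\kappa}}\Big).$$

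**6.1. Forecasting the flags.** This subsection is also used in Section 7. Rescale so that $\|\mathbf g\|\le1$. Fix a horizon $T\ge2$, a precision $\varepsilon\in(0,1]$ and a finite $1/T$-net $\Phi\subset\mathcal F$.

At stage $t$, the decision maker draws a forecast $\phi_t\in\Phi$ and computes a mixed action $x_t$ from $\phi_t$ and the past. With probability $\kappa\varepsilon$ he plays uniformly, and otherwise he plays according to $x_t$. Let $\tilde x_t$ be the resulting law of $i_t$.

We estimate $f_t=\mathbf f(j_t)$ as in [KP17]:
$$\hat f_t=(e_{s_t})_{i\in\mathcal I}\quad\text{if }\kappa=0,\qquad \hat f_t=\big(\mathbb 1_{\{i_t=i\}}\,e_{s_t}/\tilde x_t^i\big)_{i\in\mathcal I}\quad\text{if }\kappa=1.$$
Let $\mathcal G_t$ be generated by the past, $\phi_t$ and $j_t$, and put $B=|\mathcal I|^2\varepsilon^{-\kappa}$. Direct computation gives
$$\mathbb E[\hat f_t\mid\mathcal G_t]=f_t,\qquad\|\hat f_t\|\le B,\qquad\mathbb E[\|\hat f_t\|^2\mid\mathcal G_t]\le B.\tag{7}$$

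For a continuous function $\mathbf a:\mathcal J\to\mathbb R$ and $\phi\in\mathcal F$, define
$$[\mathbf a]_\phi=\max_{y\in\Delta(\mathcal J)}\Big\{\mathbf a(y)-\tfrac12\|\mathbf f(y)-\phi\|^2\Big\}.$$
Note that $[0]_\phi=0$. A *test* specifies at each stage, from the decision maker's past, a continuous function $\mathbf a_{t,\phi}$ on $\mathcal J$ for every $\phi\in\Phi$.

**Lemma 6.2.** *Given $M$ tests, let $\Lambda=32B\sqrt{|\mathcal I|}\,\log(12T^2M^2)$. The forecasts can be drawn so that, against any strategy of Nature, with probability at least $1-1/T$, every test and every $T'\le T$ satisfy*
$$\sum_{t\le T'}\mathbf a_{t,\phi_t}(j_t)\le\sum_{t\le T'}[\mathbf a_{t,\phi_t}]_{\phi_t}+\Lambda.$$

The proof, in Appendix A, uses defensive forecasting [VTS05]. See also [LNPR21] for the combination of multiplicative weights with a minimax step.

In each application, $\varepsilon=\varepsilon(T)$ will be the announced rate. It is enough to prove that, on the event of Lemma 6.2,
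$$T'\,\mathbf d\Big(\frac1{T'}\sum_{t\le T'}\mathbf g(x_t,j_t),\ \mathcal C\Big)=O(\varepsilon T)\qquad\text{for all }T'\le T.\tag{8}$$
Indeed, the complementary event contributes $O(1)$ in expectation. Replacing $x_t$ by $i_t$ adds at most $2\varepsilon T$ for exploration and $2\sqrt T$ in expectation for the martingale fluctuations. Thus $T'\,\mathbb E[\mathbf d(\bar g_{T'},\mathcal C)]=O(\varepsilon T)$ for all $T'\le T$. Now restart the strategy on blocks of lengths $2,4,8,\dots$ By convexity of the distance, summing the bounds of the blocks gives a single strategy with error $O(\varepsilon(T))$ at every $T\ge2$.

**6.2. Final bound.** Intersect $\mathcal C$ with the unit ball, which preserves (A). For $\|u\|\le1$, let
$$\boldsymbol\ell_u(g)=\langle u|g\rangle-\max_{g'\in\mathcal C}\langle u|g'\rangle.$$
Then $\mathbf d(g,\mathcal C)=\max_u\boldsymbol\ell_u(g)$. For $\|g\|\le1$, the quantity $\boldsymbol\ell_u(g)$ is at most $2$ and is $2$-Lipschitz in $u$.

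Take $x_t=\mathbf x(\phi_t,\varepsilon)$ from Lemma 3.3. For each $u$ in a $1/T$-net of the unit ball of size at most $(3T)^d$, use the test
$$\mathbf a_{t,\phi}(j)=\tfrac{\varepsilon^2}4\,\boldsymbol\ell_u\big(\mathbf g(\mathbf x(\phi,\varepsilon),j)\big).$$
If $\|\mathbf f(y)-\phi\|\le\varepsilon$, then $\mathbf a_{t,\phi}(y)\le L\varepsilon^3/4$. Otherwise, $\mathbf a_{t,\phi}(y)\le\varepsilon^2/2\le\frac12\|\mathbf f(y)-\phi\|^2$. Hence $[\mathbf a_{t,\phi}]_\phi\le L\varepsilon^3/4$.

By Lemma 6.2, the left-hand side of (8) is at most $L\varepsilon T+4\Lambda/\varepsilon^2+2$, where $\Lambda=O(\varepsilon^{-\kappa}\log T)$. The choice $\varepsilon^{3+\kappa}=\log T/T$ gives (8) and proves Theorem 6.1. □

## 7. Polytope target sets

We now keep the polytope target of [KP17] and drop only the finiteness of $\mathcal J$.

**Theorem 7.1.** *Let $\kappa\in\{0,1\}$.*

*(i) In any game as in Section 2, every approachable polytope can be approached with error $O\big((\log^2T/T)^{1/(2+\kappa)}\big)$.*

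*(ii) There are a game with countable compact $\mathcal J$ and approachable target $\mathbb R_-^{3+\kappa}$, and a constant $c_0>0$, such that for infinitely many $T$,*
$$\inf_\sigma R_T(\sigma)\ge c_0\,(\log^2T/T)^{1/(2+\kappa)}.$$

Both parts have the same mechanism. To rely on weak signals, the decision maker must first build up a reserve in the relevant coordinate. The reserve has to double about $\log T$ times, and each doubling takes about $\varepsilon^{-2}\log T$ observations.

**7.1. The strategy.** By Hoffman's bound [Hof52], the distance to a nonempty polytope is at most a constant times the largest violation of its defining inequalities. Taking these inequalities as payoff coordinates, we may assume that $\mathcal C=\mathbb R^d_-$ and $\|\mathbf g\|\le1$.

We use a logarithmic potential with increasing scales, an idea found in [ALNS17]. For each coordinate $n$, keep a *reserve* $b_n$ and a *cap* $\beta_n$ with $1/\varepsilon\le b_n\le\beta_n$. Initially $b_n=1/\varepsilon$ and $\beta_n=2/\varepsilon$. Define
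$$\mathbf c_n(x,\phi)=\max_y\Big\{\mathbf g^n(x,y)-\tfrac{\beta_n}2\|\mathbf f(y)-\phi\|^2\Big\}\in[-1,1].$$

**Lemma 7.2.** *For each $\phi\in\mathcal F$, some $x$ satisfies $\sum_n\mathbf c_n(x,\phi)/b_n\le(Ld\varepsilon)^2/2$.*

*Proof.* The function
$$\sum_n\frac1{b_n}\Big(\mathbf g^n(x,y_n)-\frac{\beta_n}2\|\mathbf f(y_n)-\phi\|^2\Big)$$
is continuous, affine in $x$ and concave in $(y_1,\dots,y_d)$. Given the $y_n$, let $\eta=\max_n\|\mathbf f(y_n)-\phi\|$. At $x=\mathbf x(\phi,\eta)$, the function is at most $Ld\varepsilon\eta-\eta^2/2\le(Ld\varepsilon)^2/2$. The minimax theorem concludes the proof. □

At stage $t$, let $\mathbf x_t(\phi)$ be given by Lemma 7.2, and take $x_t=\mathbf x_t(\phi_t)$. With $c_{n,t}=\mathbf c_n(x_t,\phi_t)$, update each coordinate as follows.

1. Subtract $c_{n,t}/(4\Lambda)$ from $b_n$.
2. If $b_n<1/\varepsilon$, raise it to $1/\varepsilon$. The amount added is a *subsidy*.
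3. If $b_n>\beta_n$, halve $b_n$ and double $\beta_n$. The old cap is then *closed*.

Reserves never exceed $1/\varepsilon+T\le2T/\varepsilon$. Hence all caps have the form $2^k/\varepsilon$ with $1\le k\le\log_2(4T)$. We use one test for each coordinate $n$ and each such value $\beta$. It equals $\mathbf g^n(\mathbf x_t(\phi),\cdot)/\beta$ when $\beta_n=\beta$, and zero otherwise. This fixes $\Lambda$, with $1\le\Lambda=O(\varepsilon^{-\kappa}\log T)$.

*Proof of Theorem 7.1 (i).* Fix $T'\le T$. Let $S_n$ be the total subsidy of coordinate $n$ up to stage $T'$, and let $Q_n$ be the sum of its closed caps. Closing a cap $\beta$ removes at least $\beta/2$ from the reserve, and the final reserve is at least the initial one. Therefore
$$\sum_{t\le T'}c_{n,t}\le4\Lambda\,(S_n-Q_n/2).$$
The caps used so far sum to at most $2/\varepsilon+2Q_n$. Multiply the inequality of each corresponding test by its cap, and add. On the event of Lemma 6.2, this gives
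$$\sum_{t\le T'}\mathbf g^n(x_t,j_t)\le\sum_{t\le T'}c_{n,t}+\Lambda\Big(\frac2\varepsilon+2Q_n\Big)\le4\Lambda S_n+\frac{2\Lambda}\varepsilon.\tag{9}$$

To bound $S_n$, consider $\Psi=\sum_n\log(\varepsilon b_n)$. It starts at $0$ and never exceeds $d\log(2T)$. We have $\log(1-r)\ge-r-r^2$ for $|r|\le1/2$. So, by Lemma 7.2, step 1 lowers $\Psi$ by at most
$$\frac{(Ld\varepsilon)^2}{8\Lambda}+\frac{d\varepsilon^2}{16\Lambda^2}\le\frac{(Ld\varepsilon)^2}{4\Lambda}.$$
A subsidy raises $\Psi$ by at least $\varepsilon$ times its amount. Step 3 lowers $\Psi$ by $\log2$, and occurs at most $d\log_2(4T)$ times in all. Hence
$$\varepsilon\sum_nS_n\le2d\log(4T)+\frac{T(Ld\varepsilon)^2}{4\Lambda}.$$
The right-hand side of (9) is thus $O(\varepsilon^{-1-\kappa}\log^2T+\varepsilon T)$. The choice $\varepsilon^{2+\kappa}=\log^2T/T$ gives (8). □

**7.2. The example.** For $m\ge1$, let
$$a_m=4^{-2^m},\qquad p_m=\sqrt{a_m}/4,\qquad\delta_m=2^{-m-2}.$$
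Thus $a_m\le p_m$ and $p_{m+1}=a_m/4$. Nature chooses $(m,v)$ with $v\in\{-\delta_m,0,\delta_m\}$. We add the limit action $m=\infty$, for which $a_m=p_m=\delta_m=2^{-m}=v=0$. The decision maker chooses $(\xi,z)\in\{0,1\}^2$. The payoffs are
$$\begin{aligned}\mathbf g^1&=a_mv(1-\xi)+a_m(z-2^{-m}),\\ \mathbf g^2&=a_mv(1-\xi)+p_m(z-2^{-m}),\\ \mathbf g^3&=-v\xi-(z-2^{-m}).\end{aligned}$$
Observations are generated by $\mathbf b=(a_mv,\,a_m,\,2^{-m}a_m,\,p_m,\,2^{-m}p_m)$.

**Proposition 7.3.** *The target $\mathbb R^3_-$ satisfies (A).*

*Proof.* Let $\pi\in\mathbb R^3$ have positive components, normalized so that $\pi^1+\pi^2=1$, and write $\rho=\pi^3$. With $q_m=\pi^1a_m+\pi^2p_m\in[a_m,p_m]$,
$$\langle\pi|\mathbf g\rangle=v\big(a_m(1-\xi)-\rho\xi\big)+(q_m-\rho)(z-2^{-m}).$$
The first term is at most $\delta_m\max(a_m,\rho)$. Let $l\ge1$ be the smallest index with $a_l\le2\rho$, and take the mixed action with mean $\xi=a_l/(a_l+\rho)$, $z=2^{-l}$.

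- If $m=l$, both terms vanish.
- If $m<l$, then $\rho<a_m/2$ and $z-2^{-m}\le-2^{-m-1}$. The second term is at most $-a_m\delta_m$.
- If $l<m\le\infty$, then $a_m\le q_m\le\rho/2$ and $z-2^{-m}\ge2^{-l-1}$. The second term is at most $-\rho\delta_l\le-\rho\delta_m$.

So $\langle\pi|\mathbf g\rangle\le0$ against every action of Nature. It follows that, for every $y$, the compact convex set $\{\mathbf g(x,y):x\in\Delta(\mathcal I)\}$ meets $\mathbb R^3_-$. Otherwise some $\pi\ge0$ would separate the two sets strictly, and so would a nearby positive $\pi$.

Now fix a flag $f$. It determines $\mathbf g^1(\cdot,y)$ and $\mathbf g^2(\cdot,y)$ for $y\in\mathbf f^{-1}(f)$. Let $\mathcal X_f$ be the convex compact set of mixed actions at which both are nonpositive. We have shown that $\mathcal X_f$ is nonempty and that
$$\max_{y\in\mathbf f^{-1}(f)}\ \min_{x\in\mathcal X_f}\mathbf g^3(x,y)\le0.$$
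The minimax theorem gives (A). □

**7.3. Final bound.** We prove Theorem 7.1 (ii), using the free or costly version of this game. Fix $m\ge5$, which Nature will use at every stage, and drop this index. Set
$$\varepsilon=a\delta,\qquad N=2^{m-3},\qquad n=N/\varepsilon^2,\qquad T=Nn\,\varepsilon^{-\kappa}.$$
The last three numbers are integers, and $\sqrt a=2^{-8N}$. We have $\varepsilon=(N^2/T)^{1/(2+\kappa)}$ and $\log T=O(N)$. It therefore suffices to show that every strategy has error $R>\varepsilon/16$ at stage $T$.

Suppose that $R\le\varepsilon/16$. We use two identities in which $z$ cancels:
$$\mathbf g^1+a\,\mathbf g^3=av(1-2\xi),\qquad \mathbf g^2/p+\mathbf g^3=-v\xi+4\sqrt a\,v(1-\xi).\tag{10}$$
A stage $t\le T$ belongs to *phase $k$* if the number of earlier observations lies in $[(k-1)n,kn)$. Nature knows the current phase before playing. Define
$$X_k=\frac1T\sum_{t\text{ in phase }k}\xi_t,\qquad Y_k=X_k-\sum_{l<k}X_l,\qquad\mathcal E_k=\{Y_k\ge2^{-N-2}\}.$$

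Let $\mathbb P_0$ be the law of the play when $v=\delta$ throughout. The first identity in (10) gives $\varepsilon\,\mathbb E_0[1-2\bar\xi]\le2R$, where $\bar\xi$ is the average of the $\xi_t$. So $\mathbb E_0[\bar\xi]\ge7/16$, and $\mathbb P_0(\bar\xi\ge1/4)\ge3/16$.

If $\kappa=0$, the first $N$ phases cover all stages. If $\kappa=1$, they do so with probability at least $15/16$, by (2) and Markov's inequality. Thus $\sum_{k\le N}X_k\ge1/4$ with probability at least $1/8$. If none of $\mathcal E_1,\dots,\mathcal E_N$ occurs, induction gives $\sum_{l\le k}X_l\le(2^k-1)2^{-N-2}<1/4$ for all $k\le N$. Therefore
$$\sum_{k=1}^N\mathbb P_0(\mathcal E_k)\ge\frac18.\tag{11}$$

Let $\mathbb P_k$ be the law of the play when $v=\delta$ before phase $k$, $v=-\delta$ during phase $k$, and $v=0$ afterwards. The second identity in (10) gives
$$\delta\,\mathbb E_k[(Y_k)_+]\le4\sqrt a\,\delta+2R/p\le5\sqrt a\,\delta.$$
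By Markov's inequality, $\mathbb P_k(\mathcal E_k)\le20\cdot2^{-7N}$.

The event $\mathcal E_k$ depends only on the decision maker's history up to the end of phase $k$, or up to $T$ if that comes first. Let $W$ be the likelihood ratio of $\mathbb P_0$ to $\mathbb P_k$ on this history. Only the observations of phase $k$ contribute to it, and there are at most $n$ of them. By (1), the square of the running likelihood ratio, divided by $1+2\varepsilon^2$ at each of these observations, is a $\mathbb P_k$-supermartingale. Hence
$$\mathbb E_k[W^2]\le(1+2\varepsilon^2)^n\le\exp(2N)\le2^{3N}.$$
The Cauchy–Schwarz inequality gives $\mathbb P_0(\mathcal E_k)\le\sqrt{20}\cdot4^{-N}$. Since $\sqrt{20}\,N4^{-N}<1/8$ for $N\ge4$, this contradicts (11). □

## 8. Discussion

**8.1. Convex action sets.** Our model includes games in which Nature picks a point of a finite-dimensional convex compact set, with affine payoffs and signal laws. Both examples can be put in this form. Replace each action $j$ by the array $(\mathbf g(i,j),\mathbf s(i,j))_{i\in\mathcal I}$ and take the convex hull. This leaves (A) unchanged and only gives Nature more actions, so the lower bounds persist.

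**8.2. Comparison with [KP17].** The exponents $1/2$ and $1/3$ are lost only when both polyhedral assumptions are dropped. Theorem 7.1 covers polytope targets. If instead $\mathcal J$ is finite, Hoffman's bound gives
$$\mathbf d\big(\mathbf g(\mathbf x(\phi,0),y),\mathcal C\big)=O(\|\mathbf f(y)-\phi\|).$$
In Section 6.2, one can then play $\mathbf x(\phi_t,0)$ and scale the tests by $\varepsilon$ in place of $\varepsilon^2/4$. This gives $[\mathbf a_{t,\phi}]_\phi=O(\varepsilon^2)$, and hence the rate $(\log T/T)^{1/(2+\kappa)}$.

**8.3. Limitations.** The size of the game in Theorem 5.1 grows as $\alpha\to0$, and we do not determine the best exponent in a fixed dimension. The lower bound of Theorem 7.1 is proved only along a sparse sequence of horizons. Our strategies use nets whose size is polynomial in $T$, so they do not have the constant per-stage cost of those in [KP17].

## Appendix A. Proofs of technical lemmas

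**A.1. Proof of Lemma 4.1.** For $1\le l\le D$, define
$$\mathbf t_l(u,w)=\Big(\frac{e_l}2+\frac u{16},\ \ \frac w{256}-\frac{\langle e_l|Au\rangle}{32}\Big).$$
We have $|\langle u|Au'\rangle|\le\|u\|_1\|u'\|_1$. So $\mathbf t_l$ maps $\mathcal P$ into itself, and the last coordinate of an image is at most $9/256$ in absolute value.

Let $\theta,\theta'\in\mathcal P$. By antisymmetry of $A$,
$$\mathbf k(\mathbf t_l\theta,\mathbf t_l\theta')=\frac{\mathbf k(\theta,\theta')}{256}+\frac{\langle e_l|Au\rangle+\langle u|Ae_l\rangle}{32}=\frac{\mathbf k(\theta,\theta')}{256}.$$
For $l<l'$,
$$\mathbf k(\mathbf t_l\theta,\mathbf t_{l'}\theta')\ge\frac14-\frac2{32}-\frac1{256}-\frac{18}{256}\ge\frac1{256}.$$
Start from a chain consisting of one point. Given the chain of order $n-1$, list its images under $\mathbf t_1$, then under $\mathbf t_2$, and so on. The two displays show that this is a chain of order $n$. □

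**A.2. Proof of Lemma 6.2.** For a function $\mathbf a$ and a flag $\phi$, let $y^*$ attain the maximum in $[\mathbf a]_\phi$, and put $v=\mathbf f(y^*)-\phi$. Then $\|v\|\le V:=2\sqrt{|\mathcal I|}$. First-order optimality gives $\mathbf a(j)-\mathbf a(y^*)\le\langle v|\mathbf f(j)-\mathbf f(y^*)\rangle$, that is,
$$\mathbf a(j)\le[\mathbf a]_\phi+\langle v|\mathbf f(j)-\phi\rangle-\tfrac12\|v\|^2\qquad\text{for all }j\in\mathcal J.\tag{12}$$
Let $\mathbf v_{m,t}(\phi)$ be this vector for test $m$ at stage $t$, and write $v_{m,t}=\mathbf v_{m,t}(\phi_t)$. With $\lambda=1/(16BV)$, define
$$X_{m,t}=\lambda\langle v_{m,t}|\hat f_t-\phi_t\rangle,\qquad W_{m,t}=\prod_{t'\le t}(1+X_{m,t'}),\qquad W_t=\sum_mW_{m,t}.$$
By (7), $|X_{m,t}|\le1/8$.

Every $f\in\mathcal F$ is within $1/T$ of a point of $\Phi$. By the minimax theorem, there is therefore $\pi_t\in\Delta(\Phi)$, determined by the decision maker's past, such that
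$$\sum_\phi\pi_t(\phi)\sum_mW_{m,t-1}\langle\mathbf v_{m,t}(\phi)|f-\phi\rangle\le\frac VT\,W_{t-1}\qquad\text{for all }f\in\mathcal F.$$
Draw $\phi_t\sim\pi_t$. Given the past, $\phi_t$ and $j_t$ are independent. As $\lambda V\le1$, the process $(1+1/T)^{-t}W_t$ is a nonnegative supermartingale starting at $M$. By the maximal inequality, with probability at least $1-1/(2T)$, we have $W_t\le6TM$ for all $t\le T$.

Next, $1/(1+X)\le1-X+2X^2$ for $|X|\le1/2$. By (7),
$$2\,\mathbb E[X_{m,t}^2\mid\mathcal G_t]\le8B\lambda^2\|v_{m,t}\|^2\le\tfrac\lambda2\|v_{m,t}\|^2.$$
Writing $U_{m,t}=\langle v_{m,t}|f_t-\phi_t\rangle-\frac12\|v_{m,t}\|^2$, we get
$$\mathbb E\big[(1+X_{m,t})^{-1}\mid\mathcal G_t\big]\le1-\lambda U_{m,t}\le\exp(-\lambda U_{m,t}).$$
Since $U_{m,t}$ is $\mathcal G_t$-measurable, $\exp\big(\lambda\sum_{t'\le t}U_{m,t'}\big)/W_{m,t}$ is a nonnegative supermartingale starting at $1$. With probability at least $1-1/(2T)$, all $M$ of these processes stay below $2TM$.

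On the intersection of the two events, for all $m$ and all $T'\le T$,
$$\sum_{t\le T'}U_{m,t}\le\lambda^{-1}\log(12T^2M^2)=\Lambda.$$
Summing (12) over the stages completes the proof. □
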